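\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{AdamX under Gaussian noise: A critical dimension for the cosine controller}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{AdamX under Gaussian noise}
\institute{}
\maketitle

\begin{abstract}
AdamX multiplies the AMSGrad step by $e^{\lambda c_t}$, where $c_t$ is the cosine between consecutive gradients. We study how much of this adaptation the full algorithm tolerates under i.i.d.\ additive Gaussian noise in every coordinate. For $0<\lambda\le1$, the answer is governed by $\chi=\lambda(1-\beta_1^2)d^{1/4}$, where $\beta_1$ is the momentum parameter and $d$ is the dimension. Take the learning rate $\eta/\sqrt t$. If $\chi\le1/28$, AdamX converges almost surely on every smooth strongly convex objective, however the noise coordinates are correlated. If $\chi\ge9$, there is a strongly convex quadratic problem on which it almost surely does not converge to the minimizer, from any initial point. There are then also smooth convex problems on which its loss tends to infinity with probability arbitrarily close to one. In sufficiently high dimension, this last failure occurs for every nonconstant, positive, Lipschitz function of the cosine.
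\end{abstract}

\section{Introduction}

Adaptive optimizers choose their step sizes from the same noisy gradients that determine their directions. In Adam~\cite{adam}, this dependence can prevent convergence. AMSGrad repairs the problem with a monotone denominator~\cite{reddi}, and its guarantees survive constant momentum~\cite{alacaoglu}.

Agreement between consecutive gradients is a second source of adaptivity. It appears in Kesten's rule~\cite{kesten}, in hypergradient descent~\cite{baydin}, and in GALA~\cite{gala}. Caldas, Belo, and Soares~\cite{adamx} combine the two sources in AdamX, which scales the AMSGrad step by the exponential of a cosine. They prove $O(\sqrt T)$ regret for a projected variant with no momentum and with a step size that is never allowed to increase. In that bound, the alignment parameter $\lambda$ costs only a factor $e^\lambda$, in any dimension. They give no convergence guarantee for the algorithm used in their experiments.

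Counterexamples for related methods typically rely on skewed noise. This is true of the stochastic examples for Adam in~\cite{reddi,heilman}, of the example for Cautious Adam in~\cite{mgup}, and of the bias example for alignment gates in~\cite{agam}. For quadratics with two-point data, Dereich et al.~\cite{dereich} prove that Adam converges to the minimizer exactly when the data are symmetric. Symmetry also restores descent for clipped SGD~\cite{chen}. Closest in form to our divergence result, Wei et al.~\cite{prefira} show that the positive scaling factors of Fira can drive the loss upward because they depend on the current sample. These works do not treat the cosine multiplier.

We examine AdamX under Gaussian noise, where skewness plays no role and the mean update vanishes at every stationary point. Two rescalings then act on the gradient. The controller stretches it along the eigenvectors of the noise covariance, and the denominator stretches it along the coordinate axes. Each one alone preserves descent. Their composition can point uphill, but only if there are enough coordinates.

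We make three contributions. First, we prove almost-sure convergence guarantees for AdamX, with its momentum and its raw multiplier, under additive Gaussian noise when $10(1-\beta_1^2)\lambda e^\lambda d^{1/4}<1$ (Theorem~\ref{thm:conv}). Second, we construct convex counterexamples showing that, for $\lambda\le1$, this condition is necessary up to an absolute constant (Theorem~\ref{thm:fail}). In that range the critical dimension is therefore of order $(\lambda(1-\beta_1))^{-4}$. Third, we show that every other nonconstant, positive, Lipschitz controller also fails in high dimension (Proposition~\ref{prop:any}).

\section{Method}

We minimize $f:\R^d\to\R$ from a deterministic point $\theta_1$. Write $\mu_t=\nabla f(\theta_t)$. The optimizer receives $g_t=\mu_t+\xi_t$.

\begin{assumption}[Smoothness and Gaussian noise]\label{as}
The gradient of $f$ is $L$-Lipschitz. The vectors $\xi_t$ are i.i.d.\ $N(0,\Sigma)$, and $\sigma_i=\sqrt{\Sigma_{ii}}>0$ for all $i$.
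\end{assumption}

This assumption is in force throughout. The matrix $\Sigma$ may be singular. Fix $\beta_1,\beta_2\in[0,1)$ and $\eta,\epsilon,\delta>0$, and abbreviate $\beta=\beta_1$. Starting from $m_0=v_0=\tilde v_0=0$, AdamX computes, coordinate-wise,
\begin{align*}
m_t&=\beta m_{t-1}+(1-\beta)g_t, & \hat m_t&=m_t/(1-\beta^t),\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2, & \tilde v_t&=\max\{\tilde v_{t-1},\,v_t/(1-\beta_2^t)\}.
\end{align*}
The multiplier is $\gamma_t=\Gamma(g_t,g_{t-1})$, with $\gamma_1=1$, where
\[
\Gamma(x,y)=\phi(c(x,y)),\qquad c(x,y)=\frac{\ip xy}{\max\{\norm x\norm y,\delta\}},\qquad \phi(c)=e^{\lambda c},
\]
and $\lambda\ge0$. The case $\lambda=0$ is AMSGrad. With $H_t=\diag(\sqrt{\tilde v_t}+\epsilon\one)$, the update is
\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t-\gamma_tP_t\hat m_t,\qquad P_t=\eta t^{-p}H_t^{-1},\qquad p\in[0,1).
\end{equation}
The choice $p=0$ is Algorithm~1 of~\cite{adamx}, and $p=1/2$ is the schedule of their regret theorem. We use one parameter group until Remark~\ref{rem:groups}.

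Norms are Euclidean or operator norms, and $\norm x_A^2=x^\top Ax$. The function $c$ is symmetric and locally Lipschitz. On both branches of the maximum,
\begin{equation}\label{eq:lip}
\norm{\nabla_xc(x,y)}\le\min\{1/\norm x,\ \norm y/\delta\}.
\end{equation}

Our analysis rests on the average update at a frozen gradient $\mu$. Let $\xi,\xi'$ be independent $N(0,\Sigma)$ vectors, and put $g=\mu+\xi$ and $g'=\mu+\xi'$. Define
\begin{equation}\label{eq:F}
\bar\gamma(\mu)=\E\,\Gamma(g,g'),\quad b(\mu)=\E[\Gamma(g,g')\xi],\quad F(\mu)=\bar\gamma(\mu)\mu+(1-\beta^2)b(\mu).
\end{equation}
The factor $1-\beta^2$ is the weight that momentum gives to the two gradients inside the cosine. These functions are locally Lipschitz by~\eqref{eq:lip}, and $F(0)=0$ by symmetry. Finally, set
\begin{equation}\label{eq:Phi}
D=\diag(\sigma_1,\dots,\sigma_d),\qquad \Phi(\mu)=\ip{\mu}{D^{-1}F(\mu)}.
\end{equation}

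\section{Convergence Guarantees for AdamX}

\paragraph{Scope of the analysis.}
We first show that $\Phi$ is the rate at which~\eqref{eq:update} decreases the loss. Lemmas~\ref{lem:env}--\ref{lem:loss}, which establish this, hold for every Lipschitz $\phi:[-1,1]\to(0,\infty)$. We then bound $\Phi$ from below. Statements about trajectories hold almost surely. The constants in $O(\cdot)$, and the generic constants $C,\kappa>0$, may depend on the trajectory but not on time.

\paragraph{Probabilistic tools.}
Extend $(\xi_t)$ to an i.i.d.\ sequence indexed by $\mathbb Z$. Let $\E_t$ denote expectation given $(\xi_s)_{s\le t}$. With $\bar\beta=(1+\beta)/2$, put
\begin{gather*}
\ell_t=\sqrt{2(1-\beta_2)\log(t+1)},\qquad a_t=\eta t^{-p}/\ell_t,\qquad A_T=\sum_{t=1}^Ta_t,\\
n_t=(1-\beta)\sum_{k\ge0}\beta^k\xi_{t-k},\qquad B_t=1+\sum_{k\ge0}\bar\beta^k\norm{\xi_{t-k}}.
\end{gather*}
Then $A_T\asymp Ta_T$, $B_{t-k}\le\bar\beta^{-k}B_t$, and $\E_{t-1}B_t^2=O(B_{t-1}^2)$. The sequence $B_t$ is stationary and ergodic, and has moments of every order. Moreover,
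\begin{equation}\label{eq:window}
\sum_{t=n}^{n+k-1}B_t^2=O(k+\log n)\quad\text{uniformly in }n,k\ge1.
\end{equation}
Indeed, the sum is at most $C_1k$ plus a linear combination of the $\norm{\xi_s}^2$, with weights in $[0,C_1]$ that total at most $C_1k$. Hence $\E\exp(\kappa_1\sum B_t^2)\le e^{C_2k}$ for deterministic $\kappa_1,C_2>0$. The probability that $\kappa_1\sum B_t^2$ exceeds $(C_2+1)k+2\log n$ is at most $e^{-k}n^{-2}$, and Borel--Cantelli gives~\eqref{eq:window}. In particular, $B_t=O(\ell_t)$.

We also use the martingale strong law~\cite[Sects.~12.13--12.14]{williams}. A square-integrable martingale $N_T$ converges on the event that its predictable quadratic variation $\langle N\rangle_T$ is bounded, and it is $o(\langle N\rangle_T)$ otherwise. Integrability will be automatic. The vector $\hat m_t$ is an average of $g_1,\dots,g_t$, so
\begin{equation}\label{eq:step}
(H_t)_{ii}\ge\sqrt{1-\beta_2}\,\max_{s\le t}|g_{s,i}|,\qquad
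\norm{\theta_{t+1}-\theta_t}_\infty\le\frac{\eta\gamma_t}{\sqrt{1-\beta_2}}.
\end{equation}
Thus each $\theta_t$ is a bounded random variable.

\paragraph*{Reduction to the Mean Update}

\begin{lemma}[Variance envelope]\label{lem:env}
We have $\norm{H_t-\ell_tD}\le\max_{s\le t}\norm{\mu_s}+o(\ell_t)$. In particular, $P_t=a_t(D^{-1}+o(1))$ on the event $\mathcal B=\{\sup_t\norm{\mu_t}<\infty\}$.
\end{lemma}

\begin{proof}
Fix $i$. Let $Z_t=\xi_{t,i}/\sigma_i$ and $W_t=\sum_{k=0}^{t-1}\beta_2^kZ_{t-k}^2$. For $0<r<1/2$,
\[
\E e^{rW_t}\le\prod_{k\ge0}(1-2r\beta_2^k)^{-1/2}<\infty.
\]
Borel--Cantelli gives $\limsup W_t/\log t\le2$. Also $W_t\ge Z_t^2$ and $\max_{s\le t}Z_s^2\sim2\log t$. Therefore
\[
\max_{s\le t}\ \frac{1-\beta_2}{1-\beta_2^s}\,W_s\sim\ell_t^2.
\]
The square root of $v_{s,i}/(1-\beta_2^s)$ is a weighted Euclidean norm of $(g_{1,i},\dots,g_{s,i})$, with weights that sum to one. The triangle inequality for this norm finishes the proof. \qed
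\end{proof}

The next lemma uses the Poisson-equation technique of stochastic approximation~\cite{bmp}. Here the solution is explicit.

\begin{lemma}[One-step decomposition]\label{lem:step}
For $t\ge2$ there are predictable points $y_t$ and martingale differences $\zeta_t$ such that, on $\mathcal B$,
\begin{equation}\label{eq:dec}
\Delta_t:=y_{t+1}-y_t=-P_{t-1}\big(F(\mu_t)+\zeta_t\big)+j_t+O(a_t^2B_t^3).
\end{equation}
Here $y_t-\theta_t$ and $\Delta_t$ are $O(a_tB_t)$, $\zeta_t=O(B_t)$, and $j_t=o(a_t)B_t$. If $p=1/2$, then also $\sum_t\norm{j_t}<\infty$.
\end{lemma}

\begin{proof}
Unrolling the momentum gives
\begin{equation}\label{eq:mom}
\hat m_t-\mu_t-n_t=\frac{1-\beta}{1-\beta^t}\sum_{k=0}^{t-1}\beta^k(\mu_{t-k}-\mu_t)+\frac{\beta^t(n_t-n_0)}{1-\beta^t}.
\end{equation}
On $\mathcal B$ we have $\hat m_t=O(B_t)$, and hence $\mu_{t+1}-\mu_t=O(a_tB_t)$. Since
$a_{t-k}B_{t-k}\le(1+k)^2\bar\beta^{-k}a_tB_t$ and $\beta<\bar\beta$, the right side of~\eqref{eq:mom} is $O(a_tB_t)$. Define
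\[
\Gamma_t(\mu)=\Gamma(\mu+\xi_t,\mu+\xi_{t-1}),\qquad G_t(\mu)=\Gamma_t(\mu)(\mu+n_t).
\]
By~\eqref{eq:lip}, $\gamma_t=\Gamma_t(\mu_t)+O(a_tB_t^2)$. It follows that $\gamma_t\hat m_t=G_t(\mu_t)+O(a_tB_t^3)$.

Because $n_t=(1-\beta)(\xi_t+\beta\xi_{t-1})+\beta^2n_{t-2}$ and $\Gamma$ is symmetric,
\begin{equation}\label{eq:cond}
\E_{t-2}G_t(\mu)=F(\mu)+\beta^2\bar\gamma(\mu)n_{t-2}.
\end{equation}
Set
\begin{align}
U_t(\mu)&=\E_{t-1}G_t(\mu)-F(\mu)+\frac{\beta^2}{1-\beta}\bar\gamma(\mu)n_{t-1},\nonumber\\
\zeta_t&=G_t(\mu_t)-F(\mu_t)+U_{t+1}(\mu_t)-U_t(\mu_t),\label{eq:zeta}\\
y_t&=\theta_t-P_{t-1}U_t(\mu_t).\nonumber
\end{align}
Equation~\eqref{eq:cond} gives $\E_{t-1}U_{t+1}(\mu)=\frac{\beta^2}{1-\beta}\bar\gamma(\mu)n_{t-1}$, so $\E_{t-1}\zeta_t=0$.

On bounded sets, $U_{t+1}$ is $O(B_t)$, and by~\eqref{eq:lip} its Lipschitz constant is $O(B_t^2)$. Consequently $X_t=\gamma_t\hat m_t+U_{t+1}(\mu_{t+1})$ is $O(B_t)$ and satisfies
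\[
X_t-U_t(\mu_t)=F(\mu_t)+\zeta_t+O(a_tB_t^3).
\]
Since $\Delta_t=-P_tX_t+P_{t-1}U_t(\mu_t)$, this proves~\eqref{eq:dec} with $j_t=(P_{t-1}-P_t)X_t$. The size estimates follow from Lemma~\ref{lem:env}.

Finally, the diagonal entries of $P_t$ are nonincreasing. For $p=1/2$, telescoping bounds the sum of $\norm{j_t}$ over $2^k\le t<2^{k+1}$ by $O(2^{-k/2}\sqrt k)$. \qed
\end{proof}

\begin{lemma}[Loss identity]\label{lem:loss}
On $\mathcal B$,
\[
f(\theta_{T+1})=f(\theta_1)-\sum_{t=1}^Ta_t\Phi(\mu_t)+o(A_T).
\]
\end{lemma}

\begin{proof}
Smoothness and Lemma~\ref{lem:step} give
\begin{equation}\label{eq:onestep}
f(y_{t+1})-f(y_t)=-\ip{\mu_t}{P_{t-1}(F(\mu_t)+\zeta_t)}+O(a_t^2B_t^3+\norm{j_t}).
\end{equation}
The right side equals $-a_t\Phi(\mu_t)-\ip{\mu_t}{P_{t-1}\zeta_t}+o(a_t)B_t^3$. By the ergodic theorem and summation by parts, $\sum_{t\le T}a_tB_t^3=O(A_T)$. The last terms therefore sum to $o(A_T)$. The middle terms form a martingale with predictable quadratic variation $O(A_T)$, so they also sum to $o(A_T)$. Lastly, $f(y_t)-f(\theta_t)=O(1)$. \qed
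\end{proof}

\paragraph*{Descent Below the Critical Dimension}

We next show that the controller rescales each eigencomponent of $\mu$ by a positive factor. The proof pairs opposite samples, as in the analysis of clipping in~\cite{chen}, but applies the pairing to the average of two consecutive gradients.

\begin{lemma}[Action on eigenvectors]\label{lem:eig}
For every $\mu$ we have $\bar\gamma(\mu)\ge1$. For every unit eigenvector $w$ of $\Sigma$, there is $\omega\in[e^{-\lambda},e^\lambda]$ such that
\[
\ip w{b(\mu)}=(\omega-\bar\gamma(\mu))\ip w\mu .
\]
\end{lemma}

\begin{proof}
In an eigenbasis of $\Sigma$, all coordinates of $g$ and $g'$ are independent. Condition on their absolute values. This fixes the denominator of $c(g,g')$, and the conditional means of $g_j$ and $g_j'$ both have the sign of $\mu_j$. Hence $\E c(g,g')\ge0$, and Jensen's inequality gives $\bar\gamma\ge1$.

Now let $X=\ip wg$, $X'=\ip w{g'}$, $\bar X=(X+X')/2$, and $\nu=\ip w\mu$. If the eigenvalue is zero, take $\omega=\bar\gamma$. Otherwise, observe that $\E[\Gamma\mid X,X']$ is unchanged when $X$ and $X'$ are swapped, and when both are negated. It is thus invariant under $(X,X')\mapsto(-X',-X)$. This map negates $\bar X$ and fixes $X-X'$. These two Gaussian variables are independent, so $k(x)=\E[\Gamma\mid\bar X=x]$ is even. With $\varphi$ the density of $\bar X-\nu$,
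\[
\E[X\Gamma]=\E[\bar X\Gamma]=\int_0^\infty k(x)\,x\big(\varphi(x-\nu)-\varphi(x+\nu)\big)\,dx.
\]
The factor multiplying $k(x)$ has the sign of $\nu$ and integrates to $\nu$. Since $k$ takes values in $[e^{-\lambda},e^\lambda]$, we get $\E[X\Gamma]=\omega\nu$ with $\omega$ in that interval. Subtract $\bar\gamma\nu$. \qed
\end{proof}

The following estimate is the source of the exponent $1/4$. It must hold without any bound on the condition number of $D$ or $\Sigma$. The delicate case is noise of nearly rank one, where the cosine is nearly discontinuous.

\begin{lemma}[Distortion in the adaptive metric]\label{lem:dist}
For all $\mu$, $\Sigma$, and $\delta$,
\[
\norm{b(\mu)}_{D^{-1}}\le10\lambda e^\lambda d^{1/4}\norm\mu_{D^{-1}}.
\]
\end{lemma}

\begin{proof}
After rescaling $\mu$, $\xi$, and $\sqrt\delta$ by a common factor, assume $\tr\Sigma=1$. Then $\sigma_i\le1$, so $\norm\mu\le\norm\mu_{D^{-1}}$. Let $s_1^2\ge\dots\ge s_d^2$ be the eigenvalues of $\Sigma$, and put $\tau=(1-s_1^2)^{1/2}$ and $J=\lambda e^\lambda\norm\mu$. It suffices to prove $\norm{b}_{D^{-1}}\le10Jd^{1/4}$.

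\emph{Step 1: one Gaussian direction.} Suppose $\tau>0$. We have
$\sum_{i<j}s_i^2s_j^2=\frac12(1-\sum_is_i^4)\ge\tau^2/2$. For any $x\in\R^d$ and $r>0$, it follows that
\[
\Pr(\norm{x+\xi}\le r)\le e\,\E e^{-\norm{x+\xi}^2/r^2}\le e\prod_j\Big(1+\frac{2s_j^2}{r^2}\Big)^{-1/2}\le\frac{e\,r^2}{\sqrt2\,\tau}\le\frac{2r^2}\tau.
\]
Let $R=\sqrt{2/\tau}$. Integrating this tail bound gives $\E\norm{x+\xi}^{-1}\le2R$ and $\E\norm{x+\xi}^{-4/3}\le3R^{4/3}$.

Let $Z$ be a linear functional of $\xi$ with unit variance. H\"older's inequality and $\E Z^4=3$ give $\E[|Z|/\norm{x+\xi}]\le3R$. Independence gives $\E[|Z|/\norm{x+\xi'}]\le1.6R$. By symmetry, $\E[Z\Gamma(\xi,\xi')]=0$. Integrating~\eqref{eq:lip} along the segment from $0$ to $\mu$ therefore yields
\begin{equation}\label{eq:dir}
|\E[Z\Gamma(g,g')]|\le J\int_0^1\E\Big[\frac{|Z|}{\norm{r\mu+\xi}}+\frac{|Z|}{\norm{r\mu+\xi'}}\Big]dr\le\frac{7J}{\sqrt\tau}.
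\end{equation}

\emph{Step 2: summing over coordinates.} Let $\xi^\circ$ be a linear image of $\xi$ whose coordinates have standard deviations $\sigma_i^\circ\le\sigma_i$. Applying~\eqref{eq:dir} to each coordinate gives
\begin{equation}\label{eq:sum}
\norm{\E[\Gamma\xi^\circ]}_{D^{-1}}^2\le\frac{49J^2}\tau\sum_i\frac{(\sigma_i^\circ)^2}{\sigma_i}\le\frac{49J^2}\tau\sum_i\sigma_i^\circ\le\frac{49J^2}\tau\sqrt{d\,\E\norm{\xi^\circ}^2}.
\end{equation}
If $\tau^2\ge1/2$, take $\xi^\circ=\xi$. The claim follows from $7\cdot2^{1/4}<10$.

\emph{Step 3: a dominant eigenvalue.} Suppose $s_1^2>1/2$. Let $w$ be a corresponding unit eigenvector, and take $\xi^\circ=\xi-\ip w\xi w$. Then $\sigma_i^2=s_1^2w_i^2+(\sigma_i^\circ)^2$ and $\E\norm{\xi^\circ}^2=\tau^2$. The factor $\tau$ cancels in~\eqref{eq:sum}, leaving $\norm{\E[\Gamma\xi^\circ]}_{D^{-1}}\le7Jd^{1/4}$. This bound is trivial if $\tau=0$.

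The remaining part of $b$ is $\ip wbw$. Lemma~\ref{lem:eig} gives $|\ip wb|\le2\sinh(\lambda)\norm\mu\le2J$. Since $\sigma_i\ge s_1|w_i|$,
\[
\norm w_{D^{-1}}^2\le\frac1{s_1}\sum_i|w_i|\le\sqrt{2d}.
\]
The claim follows from $7+2\cdot2^{1/4}<10$. \qed
\end{proof}

Strongly convex objectives have unbounded gradients, so for them we must also verify that $\mathcal B$ occurs.

\begin{lemma}[Bounded iterates]\label{lem:bdd}
If $f$ is strongly convex and $p=1/2$, then $(\theta_t)$ is almost surely bounded, for every $\lambda\ge0$.
\end{lemma}

\begin{proof}
By~\eqref{eq:step}, $\mu_{t+1}-\mu_t=O(1)$. Thus~\eqref{eq:mom} gives $\hat m_t-\mu_t=O(B_t)$. Also
\[
2\max_{s\le t}|g_{s,i}|\ge\max_{2\le s\le t}|\xi_{s,i}-\xi_{s-1,i}|-O(1).
\]
The differences with even $s$ are i.i.d.\ Gaussian, so the right side eventually exceeds $\kappa\ell_t$. By~\eqref{eq:step}, $\norm{P_t}=O(a_t)$.

Let $h_t=f(\theta_t)-\min f$. From some time $t_0$ on we have $L\gamma_t\norm{P_t}\le1$, and smoothness gives
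\[
h_{t+1}\le h_t-\frac{\gamma_t}2\norm{\mu_t}_{P_t}^2+\frac{\gamma_t}2\norm{\hat m_t-\mu_t}_{P_t}^2.
\]
Suppose $(h_t)$ is unbounded. Choose $T$ with $\bar h:=h_T=\max_{t\le T}h_t>1+2h_{t_0}$ and $T>t_0$. For $t\le T$ we have $\norm{\mu_t}^2\le2L\bar h$, so Lemma~\ref{lem:env} gives $\norm{H_t}\le C\ell_t\sqrt{\bar h}$. By strong convexity,
\[
h_{t+1}\le h_t-\kappa a_th_t/\sqrt{\bar h}+Ca_tB_t^2\qquad(t_0\le t<T),
\]
with constants independent of $T$. Let $n\in[t_0,T)$ be the last time with $h_n\le\bar h/2$. Summation by parts in~\eqref{eq:window} gives $\sum_{n\le t<T}a_tB_t^2=O(1+\sum_{n<t<T}a_t)$, because $a_n\log n$ is bounded. Hence
\[
\bar h/2\le h_T-h_n\le C+\Big(C-\frac\kappa2\sqrt{\bar h}\Big)\sum_{n<t<T}a_t.
\]
This is impossible for large $\bar h$. \qed
\end{proof}

\begin{theorem}[Convergence]\label{thm:conv}
Let Assumption~\ref{as} hold, and suppose that
\begin{equation}\label{eq:safe}
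10(1-\beta_1^2)\lambda e^\lambda d^{1/4}<1.
\end{equation}
\begin{enumerate}
\item[(a)] If $f$ is bounded below and has bounded gradient, then for every $p\in[0,1)$ we have $\frac1T\sum_{t\le T}\norm{\nabla f(\theta_t)}^2\to0$ almost surely.
\item[(b)] If $f$ is strongly convex and $p=1/2$, then $\theta_t$ converges almost surely to the minimizer.
\end{enumerate}
If $\Sigma$ is diagonal or has constant diagonal, both conclusions hold without~\eqref{eq:safe}.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:eig} and~\ref{lem:dist} give
\[
\Phi(\mu)\ge\big(1-10(1-\beta^2)\lambda e^\lambda d^{1/4}\big)\norm\mu_{D^{-1}}^2.
\]
In the two special cases, $\Sigma$ and $D$ have a common orthonormal eigenbasis. For each vector $w$ in it, $\ip w{F(\mu)}=(\beta^2\bar\gamma+(1-\beta^2)\omega)\ip w\mu$, so $\Phi(\mu)\ge e^{-\lambda}\norm\mu_{D^{-1}}^2$. In all cases, $\Phi(\mu)\ge\kappa\norm\mu^2$.

For (a), Lemma~\ref{lem:loss} gives
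\[
a_T\sum_{t\le T}\norm{\mu_t}^2\le\sum_{t\le T}a_t\norm{\mu_t}^2=o(A_T)=o(Ta_T).
\]

For (b), Lemma~\ref{lem:bdd} shows that $\mathcal B$ has probability one. Since $F(\mu_t)=O(\norm{\mu_t})$, eventually $\ip{\mu_t}{P_{t-1}F(\mu_t)}\ge\kappa a_t\norm{\mu_t}^2$. Now write $h_t=f(y_t)-\min f$, a bounded sequence. Strong convexity gives $\norm{\mu_t}^2\ge\kappa h_t-O(a_t^2B_t^2)$. From~\eqref{eq:onestep} and from smoothness, respectively,
\begin{align*}
h_{t+1}-h_t&\le-\kappa a_th_t-\ip{\mu_t}{P_{t-1}\zeta_t}+O(a_t^2B_t^3+\norm{j_t}),\\
(h_{t+1}-h_t)^2&=O(h_ta_t^2B_t^2+a_t^4B_t^4).
\end{align*}
Multiply the first line by $2h_t$, add the second, and apply Young's inequality to $h_ta_t^2B_t^3$. For large $t$, this yields
\begin{equation}\label{eq:square}
h_{t+1}^2-h_t^2\le-\kappa a_th_t^2-2h_t\ip{\mu_t}{P_{t-1}\zeta_t}+O(a_t^3B_t^6+\norm{j_t}).
\end{equation}
The last terms are summable. The middle terms form a martingale with predictable quadratic variation $O(S_T)$, where $S_T=\sum_{t\le T}a_th_t^2$. If $S_T\to\infty$, summing~\eqref{eq:square} would give $h_T^2\to-\infty$. So $S_T$ is bounded and the martingale converges. By~\eqref{eq:square}, $h_t^2$ then converges, and its limit is zero because $\sum a_t=\infty$. Since $y_t-\theta_t\to0$, the result follows. \qed
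\end{proof}

\section{Counterexamples}

The examples use one coordinate with large noise and many coordinates with small noise, all driven by the same Gaussian variable. For $d\ge2$, define the unit vector
\[
w=\Big(\frac{\sqrt3}2,\frac1{2\sqrt{d-1}},\dots,\frac1{2\sqrt{d-1}}\Big),
\]
and put
\[
q=\frac2\pi(1-\beta^2)\tanh\lambda,\qquad M=\cosh(\lambda)\,(I+qww^\top),\qquad K=\diag(w)^{-1}M.
\]
When the noise lies along $w$, the controller adds a drift along $w$, whose sign can be set by the first coordinate of the gradient. The denominator turns this drift into a multiple of $\one$, whose effect on the loss can be dominated by the other $d-1$ coordinates. The next lemma quantifies this under the condition
\begin{equation}\label{eq:unsafe}
\lambda>0,\qquad d>\frac{256}{27}\Big(1+\frac{\pi}{(1-\beta_1^2)\tanh\lambda}\Big)^4.
\end{equation}

\begin{lemma}[Rank-one noise]\label{lem:rank}
Let $\Sigma=s^2ww^\top$ with $s>0$. For every $\kappa>0$ there is $\rho>0$, depending only on $\kappa$ and $\lambda$, such that
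\[
\norm{F(\mu)-M\mu}\le\kappa\norm\mu\quad\text{whenever }\norm\mu\le\rho s\text{ and }\sqrt\delta\le\rho s.
\]
If~\eqref{eq:unsafe} holds, then $u^\top Ku<0$ for some $u\in\R^d$.
\end{lemma}

\begin{proof}
By scaling, take $s=1$. Write $\xi=Zw$, $\xi'=Z'w$, and $\mu=\nu w+\mu^\perp$ with $\mu^\perp\perp w$. Then $b(\mu)=\psi w$, where $\psi=\E[Z\Gamma(g,g')]$. By symmetry, $\psi=0$ at $\nu=0$, for every $\mu^\perp$. Differentiating the Gaussian density gives
\[
\partial_\nu\psi=\E[(Z^2+ZZ'-1)\Gamma(g,g')].
\]
As $(\nu,\norm{\mu^\perp},\delta)\to0$, the variable $\Gamma(g,g')$ converges boundedly and almost surely to $\cosh\lambda+\sgn(ZZ')\sinh\lambda$. Hence $\bar\gamma\to\cosh\lambda$ and
\[
\partial_\nu\psi\to\E|ZZ'|\sinh\lambda=\frac2\pi\sinh\lambda .
\]
Integrating in $\nu$ and using~\eqref{eq:F} proves the first claim.

For the second, put $u=\diag(w)^{1/2}x$. With coordinate-wise powers,
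\[
u^\top Ku/\cosh\lambda=\norm x^2+q\ip x{w^{1/2}}\ip x{w^{3/2}}.
\]
For vectors $y,z$, the minimum of $\ip xy\ip xz$ over unit $x$ is $\frac12(\ip yz-\norm y\norm z)$. The minimum of the right side is thus $1+\frac q2(1-\Lambda)$, where
\[
\Lambda^2=\sum_iw_i\sum_iw_i^3\ge\frac{\sqrt d}2\cdot\frac{3\sqrt3}8=\sqrt{\frac{27d}{256}}.
\]
Condition~\eqref{eq:unsafe} implies $\Lambda>1+2/q$, so this minimum is negative. \qed
\end{proof}

Part (b) below exploits the classical fact that a product of three positive definite matrices can have eigenvalues in the left half-plane; see~\cite{ballantine}. Its conclusion is of the same kind as the theorems on avoidance of unstable points in~\cite{pemantle}. We give a direct proof, which accommodates the momentum and the moving denominator.

\begin{theorem}[Failure]\label{thm:fail}
Suppose that~\eqref{eq:unsafe} holds.
\begin{enumerate}
\item[(a)] Fix the remaining hyperparameters, including $p\in[0,1)$, the point $\theta_1$, and a probability $p_0<1$. There are a positive definite $\Sigma$ and a convex $f$, which has bounded Lipschitz gradient and attains its minimum, such that with probability at least $p_0$,
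\[
f(\theta_T)\asymp T^{1-p}/\sqrt{\log T}\longrightarrow\infty.
\]
\item[(b)] There are a positive definite $Q$ and $\rho>0$, depending only on $d,\lambda,\beta_1$, with the following property. Let $f(\theta)=\frac12\theta^\top Q\theta$, $p=1/2$, and $\Sigma=s^2ww^\top$ with $s\ge\sqrt\delta/\rho$. For all $\theta_1,\eta,\beta_2,\epsilon$,
\[
\limsup_{t\to\infty}\norm{\theta_t}\ge\rho s\quad\text{almost surely.}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $\Sigma=s^2ww^\top$ we have $D=s\diag(w)$. By Lemma~\ref{lem:rank}, $s\Phi(u)\to u^\top Ku<0$ as $s\to\infty$. Fix $s$ with $\Phi(u)<0$. Writing $\xi=\Sigma^{1/2}Z$ shows that $\Phi(u)$ is continuous in $\Sigma$. We can therefore add a small multiple of $I$ to $\Sigma$ and keep $\Phi(u)<0$.

Run the algorithm on the linear function $f_0(\theta)=\ip u{\theta-\theta_1}$. Lemma~\ref{lem:loss} gives $f_0(\theta_{T+1})\sim|\Phi(u)|A_T$. Hence for some $R$, the event $\{\inf_tf_0(\theta_t)\ge-R\}$ has probability at least $p_0$. As in~\cite{prefira}, we now place the initial point deep inside a linear region. Let $h$ be the Huber function, equal to $x^2/2$ for $|x|\le1$ and to $|x|-1/2$ otherwise. Take $f=h(f_0+R+1)$. On the event above, the runs on $f$ and $f_0$ coincide by induction.

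\smallskip
(b) \emph{Construction.} Let $\mathcal S$ be the plane spanned by $(1,0,\dots,0)$ and $\one$. It contains $w$. Both $\diag(w)$ and $M$ preserve $\mathcal S$, and both act as positive scalars on $\mathcal S^\perp$. The vector $u$ of Lemma~\ref{lem:rank} can thus be chosen in $\mathcal S$. Let $Q=I+Ruu^\top$, with $R>0$ so large that
\[
\tr(KQ|_{\mathcal S})=\tr(K|_{\mathcal S})+R\,u^\top Ku<0.
\]
The determinant of $KQ|_{\mathcal S}$ is positive, so both of its eigenvalues have negative real part. By Lyapunov's theorem, the equation
\[
VKQ+(KQ)^\top V=-I
\]
has a symmetric solution $V$ that is positive definite on $\mathcal S$. On $\mathcal S^\perp$ we take $V$ to be the appropriate negative scalar. In particular, $\one^\top V\one>0$. By Lemma~\ref{lem:rank}, there is $\rho>0$ such that
\begin{equation}\label{eq:repel}
-2y^\top VD^{-1}F(Qy)\ge\frac{\norm y^2}{2s}\quad\text{whenever }\norm y\le\rho s\text{ and }\sqrt\delta\le\rho s.
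\end{equation}

We work on the event $\{\limsup\norm{\theta_t}<\rho s\}$ and show that it is null. It is contained in $\mathcal B$, and on it $\norm{y_t}\le\rho s$ eventually. The increment of $y_t^\top Vy_t$ is $2y_t^\top V\Delta_t+\Delta_t^\top V\Delta_t$.

\emph{The first-order term.} In~\eqref{eq:dec} we may replace $F(\mu_t)$ by $F(Qy_t)$, since they differ by $O(a_tB_t)$. Recall that $P_{t-1}=a_t(D^{-1}+o(1))$ and $F(Qy_t)=O(\norm{y_t})$. For large $t$, inequality~\eqref{eq:repel} and Young's inequality give
\begin{equation}\label{eq:first}
2y_t^\top V\Delta_t\ge\frac{a_t}{4s}\norm{y_t}^2-2y_t^\top VP_{t-1}\zeta_t-O(a_t^3B_t^6+\norm{j_t}).
\end{equation}

\emph{The second-order term.} Evaluate $\Gamma_t$, $\Gamma_{t+1}$, and $\bar\gamma$ at $\mu_t$. By~\eqref{eq:zeta}, $F(\mu_t)+\zeta_t$ is the sum of a bounded multiple of $\mu_t$ and the vector
\[
z_t=\Gamma_tn_t+\E_t[\Gamma_{t+1}n_{t+1}]-\E_{t-1}[\Gamma_tn_t]+\frac{\beta^2}{1-\beta}\bar\gamma\,(n_t-n_{t-1}).
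\]
This vector is a multiple of $w$, so $P_{t-1}z_t=\pm a_t\norm{z_t}(\one/s+o(1))$. Since $\one^\top V\one>0$, equation~\eqref{eq:dec} and Young's inequality give, for large $t$,
\begin{equation}\label{eq:second}
\Delta_t^\top V\Delta_t\ge\kappa a_t^2\norm{z_t}^2-O\big(a_t^2\norm{y_t}^2+a_t^4B_t^6+\norm{j_t}^2\big).
\end{equation}

Substituting $n_{t+1}=\beta n_t+(1-\beta)\xi_{t+1}$ shows that $z_t$ differs from
\[
\Big(\Gamma_t+\beta\,\E_t\Gamma_{t+1}+\frac{\beta^2}{1-\beta}\bar\gamma\Big)n_t
\]
by at most a deterministic multiple of $B_{t-1}$. Thus, for a deterministic $C_0$,
\[
\norm{z_t}\ge e^{-\lambda}(1-\beta)\norm{\xi_t}-C_0B_{t-1}.
\]
The right side is stationary and ergodic. It exceeds $1$ with positive probability, because $\xi_t$ is unbounded and independent of $B_{t-1}$. So $\norm{z_t}\ge1$ on a set of times of positive density. The sequence $a_t^2\asymp1/(t\log t)$ is decreasing and not summable. Summation by parts gives $\sum_ta_t^2\norm{z_t}^2=\infty$.

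\emph{Conclusion.} Let $S_T=\sum_{t\le T}a_t\norm{y_t}^2$. The martingale in~\eqref{eq:first} has predictable quadratic variation $O(S_T)$, so it is $O(1)+o(S_T)$. Summing~\eqref{eq:first} and~\eqref{eq:second} gives
\[
y_{T+1}^\top Vy_{T+1}\ge\frac{S_T}{8s}+\kappa\sum_{t\le T}a_t^2\norm{z_t}^2-O(1)\longrightarrow\infty.
\]
This contradicts the boundedness of $y_t$. \qed
\end{proof}

\begin{remark}[The threshold]
Let $0<\lambda\le1$ and $\chi=\lambda(1-\beta_1^2)d^{1/4}$. Since $10e<28$, the inequality $\chi\le1/28$ implies~\eqref{eq:safe}. Since $\tanh\lambda\ge\lambda\tanh1$ and $(256/27)^{1/4}(1+\pi/\tanh1)<9$, the inequality $\chi\ge9$ implies~\eqref{eq:unsafe}. Each part of Theorem~\ref{thm:conv} is therefore matched, up to an absolute constant, by the same part of Theorem~\ref{thm:fail}. For $\lambda=1$, failure occurs once $d\ge6600$ if $\beta_1=0$, and once $d\ge2.6\times10^6$ if $\beta_1=0.9$. AMSGrad satisfies Theorem~\ref{thm:conv} on all of these problems.
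\end{remark}

\begin{remark}[Batch size]
Averaging $n$ independent gradients replaces $s$ by $s/\sqrt n$. The quadratic in Theorem~\ref{thm:fail}(b) does not depend on $s$. A larger batch thus cannot restore convergence while the noise level remains at least $\sqrt\delta/\rho$, a scale set by the numerical stabilizer.
\end{remark}

\begin{remark}[Parameter groups]\label{rem:groups}
AdamX can use a separate cosine for each parameter group~\cite{adamx}. Then $\gamma_t$ is a diagonal matrix, and the construction in Lemma~\ref{lem:step} applies block by block. The function $\Phi$ becomes the sum of the functions~\eqref{eq:Phi} for the marginal noise laws of the groups. Theorems~\ref{thm:conv} and~\ref{thm:fail}(a) hold, by the same proofs, with $d$ equal to the size of the largest group.
\end{remark}

\paragraph*{Replacing the Exponential by Another Controller}

One might hope to avoid the failure by clipping the multiplier, or by responding only to negative cosines. No such change removes the dependence on dimension.

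\begin{proposition}[Every nonconstant controller fails]\label{prop:any}
Let $\phi:[-1,1]\to(0,\infty)$ be Lipschitz and nonconstant, and fix $\beta_1$ and $\delta$. For all sufficiently large $d$, the conclusion of Theorem~\ref{thm:fail}(a) holds for the algorithm with controller $\phi$.
\end{proposition}

\begin{proof}
We first find a Gaussian law for which $F(\mu)$ is not parallel to $\mu$. Definition~\eqref{eq:F} makes sense for every covariance. In $\R^{1+n}$, take $\mu=(r,x)$ with $r>0$, and $\xi=(0,sZ)$ with $s>0$ and $Z\sim N(0,I_n)$. Differentiating the density gives $b=(0,\frac{s^2}2\nabla_x\bar\gamma)$.

Suppose that $b=0$ for all $n,r,s,x$. Then $\bar\gamma$ does not depend on $x$, and letting $\norm x\to\infty$ shows that $\bar\gamma=\phi(1)$ always. Set $x=0$ and take two limits.
\begin{itemize}
\item Fix $c\in(0,1)$. Let $s=1$, $r^2=nc/(1-c)$, and $n\to\infty$. The cosine converges to $c$ in probability, so $\phi(c)=\phi(1)$.
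\item Fix $n=2k+3$ and $r=1$, and let $s\to\infty$. The limiting cosine has density proportional to $(1-c^2)^k$. By the first limit,
\[
\int_{-1}^0(\phi(c)-\phi(1))(1-c^2)^k\,dc=0\quad\text{for all }k\ge0.
\]
Polynomials in $1-c^2$ are dense in $C[-1,0]$, so $\phi=\phi(1)$ on $[-1,0]$ as well.
\end{itemize}
This contradicts the hypothesis on $\phi$. So $b\ne0$ for some choice of parameters. The first coordinate of $b$ vanishes and that of $\mu$ does not. Hence $\mu$ and $F(\mu)$ are linearly independent, and by continuity this persists for a positive definite $\Sigma$.

Some linear functional takes opposite signs on $\mu$ and $F(\mu)$. Applying a linear isometry to $\mu$ and to the noise applies the same isometry to $F$. After a rotation, we may therefore assume that the first coordinates satisfy $\mu_1F_1<0$. Now apply the isometry into $\R^{N+n}$ that replaces the first coordinate $x_1$ by $N$ copies of $x_1/\sqrt N$. For the new gradient and noise,
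\[
\Phi=\sqrt N\,\frac{\mu_1F_1}{\sigma_1}+\sum_{i=2}^{n+1}\frac{\mu_iF_i}{\sigma_i}.
\]
This is negative for all large $N$. Once a negative value of $\Phi$ is available, the proof of Theorem~\ref{thm:fail}(a) uses only continuity in $\Sigma$ and Lemma~\ref{lem:loss}. Both hold for $\phi$. \qed
\end{proof}

\section{Conclusions}

In the regret bound of~\cite{adamx}, the alignment parameter affects only constants. For the full algorithm under Gaussian noise, it decides whether convergence can be guaranteed at all. In the range $\lambda\le1$, the boundary lies at $\lambda(1-\beta_1^2)\asymp d^{-1/4}$. Momentum and small parameter groups enlarge the safe range, while no nonconstant, positive, Lipschitz controller is safe in every dimension.

These results are asymptotic and worst-case. The examples need correlated coordinates with unequal variances, and we make no claim that they describe the benchmarks of~\cite{adamx}. The sharp constant in the threshold, its form for large $\lambda$, and its analogue for state-dependent noise remain open.

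\end{document}
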